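# The Number of Convex Problems Needed for Generalized Semi-infinite Programs with Decision-Dependent Normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levitin and Tichatschke reduced a class of generalized semi-infinite programs with convex quadratic lower level to finitely many convex problems, assuming that the lower level constraints have constant normals. We let the normals depend affinely on the decision. The decision set is assumed compact and convex, and the lower level is assumed to have uniformly bounded primal-dual solutions. The reduction survives, but its cost is almost squared. For $d\ge2$ lower level variables, the least number of convex functions whose minimum approximates the max-function within $\varepsilon$ is, in the worst case and up to logarithms, $\varepsilon^{-(d-1)}$ instead of $\varepsilon^{-d/2}$. If $n$ constraints depend on the decision, $r$ of them through their normals, the Hessian has nullity at most $\nu\ge1$ and $d$ is unrestricted, the exact exponent is $(n+\min\{r,\nu-1\})/2$. We also consider adaptive randomized methods that access the convex part of the objective by solving convex problems. For a single decision-dependent constraint, one variable coefficient in its normal raises their exponent from $1/2$ to more than $0.51$, and in general no exponent below $(n+r)/2$ is valid in all dimensions.

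**Key words:** Branch-and-bound algorithm, Lower complexity bounds, Nonconvex optimization, Parametric quadratic programming, Semi-infinite optimization

## 1. Introduction

Background on semi-infinite programming can be found in Hettich and Kortanek (1993). In *generalized semi-infinite programming* (GSIP) the index set depends on the decision. Levitin and Tichatschke (1998) treated convex quadratic lower levels. They dualized the lower level, enclosed its multipliers in a box, and showed that finitely many convex problems give an approximate global minimum. They did not estimate how many. For later numerical work on convex or polyhedral lower levels see Stein and Still (2003) and Hu et al. (2025). Computational complexity is studied by Nohadani and Sharma (2018) for decision-dependent uncertainty sets, and by Boveroux et al. (2026) for linear programs with a parameter in the matrix.

Counts of convex subproblems are known in related settings. Vavasis (1992) uses of order $\varepsilon^{-k/2}$ subproblems for a quadratic objective with $k$ negative eigenvalues, and Kannan and Barton (2017) estimate the number of boxes near a minimizer. We know of no sharp count for a lower level with a variable constraint matrix.

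We study the problem

$$c_0(x)+m_0(x)\to\min,\qquad x\in\mathcal X,\quad c_i(x)+m_i(x)\le0\ \ (i\in I),\tag{1.1}$$

where $I$ is finite, the $c_i$ are convex, and each $m_i$ has the form

$$m(x)=\max_{z\in\mathbb R^d}\left\{\tfrac12\langle Gz,z\rangle+\langle\ell+Hx,z\rangle:\ \langle p_s(x),z\rangle+q_s(x)\le0\ \ (s\in S)\right\}.\tag{1.2}$$

In Levitin and Tichatschke (1998) the normals $p_s$ are constant. Here they are affine in $x$. We call a constraint *fixed* if it does not depend on $x$, *shifted* if only $q_s$ does, and *tilted* if $p_s$ does. Let $n$ be the number of constraints that are not fixed, $r\le n$ the number of tilted ones, and $\nu=\dim\ker G$.

The first question is how many convex functions are needed if their minimum is to approximate $m$ within $\varepsilon$. Such a family reduces (1.1) to convex problems for all choices of the $c_i$ at once. Under the assumptions of Section 2 the worst-case number is $\varepsilon^{-\alpha}$ up to logarithms, with the following exponents.

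| Prescribed bounds | Constant normals | Affine normals |
|---|---|---|
| $d$ | $d/2$ | $\max\{1/2,\ d-1\}$ |
| $n,\ r,\ \nu$ | $n/2$ | $\bigl(n+\min\{r,(\nu-1)_+\}\bigr)/2$ |

The middle column is the familiar square-root rate and is included for comparison. The last column is our first result. The main idea for its upper bounds is to let the multipliers be random affine functions of $z$.

The second question is whether an adaptive method, such as branch-and-bound, can recover the rate $\varepsilon^{-n/2}$. In an oracle model that admits arbitrary convex subproblems, it cannot. The exponent $(n+r)/2$ is the best one valid for all $d$, and for $n=r=1$, $d=2$ the exponent already exceeds $0.51$. We do not determine the adaptive exponent for fixed $d$. In particular, the lower bound $d-1$ is not claimed for adaptive methods.

Section 2 contains the assumptions and the basic construction. The upper bounds are proved in Section 3 and shown to be sharp in Section 4. Adaptive methods are treated in Section 5.

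## 2. Basic notations and assumptions

Norms are Euclidean or operator norms unless indicated otherwise. The letters $c,C$ denote positive constants independent of $\varepsilon$, and $\varepsilon>0$ is always sufficiently small.

**ASSUMPTION A.** The set $\mathcal X$ is a compact convex subset of a Euclidean space, $S$ is finite, and $G$ is symmetric and negative semi-definite. The maps $p_s$ are affine. The functions $c_i$ and $-q_s$ are convex and continuous on $\mathcal X$.

**ASSUMPTION B.** There is $R>0$ such that, for every $x\in\mathcal X$, Problem (1.2) has a solution $z^*$ and a multiplier vector $y^*\ge0$ with $\|z^*\|\le R$ and $\sum_sy_s^*\le R$.

Assumption B holds, for instance, if the fixed constraints bound $z$ and Slater's condition holds with a uniform margin. It takes the place of the multiplier bounds in Theorem 3.1 of Levitin and Tichatschke (1998). Remark 4.1 shows that their regularity condition alone no longer suffices.

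We always choose $y^*$ with at most $d$ positive entries. This is possible for the following reason. Suppose that $\sum_sw_sp_s(x)=0$ for some $w\ne0$ supported in the support of $y^*$. We may assume $\sum_sw_s\le0$. Then $w$ has a negative entry, and moving $y^*$ along $w$ removes an index from the support without increasing $\sum_sy_s^*$.

An *$\varepsilon$-list* for $m$ is a finite family of lower semicontinuous convex functions $f_j:\mathcal X\to\mathbb R\cup\{+\infty\}$ such that

$$m\le\min_jf_j\le m+\varepsilon\quad\text{on }\mathcal X.\tag{2.1}$$

Let $N(\varepsilon)$ be the least size of an $\varepsilon$-list.

Suppose that (1.1) has finite optimal value $\mu^*$ and that each $m_i$ has an $\varepsilon$-list. For every choice of one function $f^{(i)}$ from each list, minimize $c_0+f^{(0)}$ on $\mathcal X$ subject to $c_i+f^{(i)}\le\varepsilon$ $(i\in I)$. By (2.1), the solution with the smallest value satisfies $c_0+m_0\le\mu^*+\varepsilon$ and $c_i+m_i\le\varepsilon$ $(i\in I)$. Thus an approximate global minimum costs as many convex problems as the product of the list sizes, and it is enough to study one max-function.

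Let $Z$ be the set of all $z$ with $\|z\|\le R$ that satisfy the fixed constraints. Put

$$L(x,z,y)=\tfrac12\langle Gz,z\rangle+\langle\ell+Hx,z\rangle-\sum_{s\in S}y_s\bigl(\langle p_s(x),z\rangle+q_s(x)\bigr).$$

A *multiplier rule* is a bounded map $y(\cdot):Z\to\mathbb R_+^S$. This is a dual analogue of the decision rules of Ben-Tal et al. (2004). To each rule we attach the function

$$f(x)=\sup_{z\in Z}L(x,z,y(z)).$$

**PROPOSITION 2.1.** *Under Assumptions A and B, $f$ is convex and lower semicontinuous, and $f\ge m$ on $\mathcal X$. Given $x$, let $\sigma$ be the set of non-fixed constraints with $y_s^*>0$, so that $|\sigma|\le\min\{n,d\}$. If $y_s(\cdot)=0$ for $s\notin\sigma$, then, with $\zeta=z-z^*$,*

$$f(x)-m(x)\le\sup_{z\in Z}\Bigl\{\tfrac12\langle G\zeta,\zeta\rangle-\sum_{s\in\sigma}(y_s(z)-y_s^*)\langle p_s(x),\zeta\rangle\Bigr\}.\tag{2.2}$$

*Proof.* For $y\ge0$ the function $L(\cdot,z,y)$ is convex and continuous. Taking $z=z^*$ gives $f\ge m$. The optimality conditions give $L(x,z,y^*)=m(x)+\frac12\langle G\zeta,\zeta\rangle$, and therefore

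$$L(x,z,y(z))-m(x)=\tfrac12\langle G\zeta,\zeta\rangle-\sum_{s\in S}(y_s(z)-y_s^*)\bigl(\langle p_s(x),z\rangle+q_s(x)\bigr).$$

On $Z$ a fixed constraint contributes a nonpositive amount. The other indices outside $\sigma$ contribute zero. The constraints in $\sigma$ are active at $z^*$, which gives (2.2). □

## 3. Short lists of multiplier rules

Let $B$ be the unit ball of $\mathbb R^d$. Fix $k\ge1$, $\lambda>0$ and a subspace $Z_0\subset\mathbb R^d$. Write $\zeta=\zeta_0+\zeta_1$ with $\zeta_0\in Z_0$ and $\zeta_1\perp Z_0$. We consider triples $(A,y,z^*)$, where $A$ is a $k\times d$ matrix with $\|A\|\le1$, $y\in[1,2]^k$ and $z^*\in B$.

**PROPOSITION 3.1.** *Suppose that either*

*(i) $k=d$ and $\beta=\max\{1/2,d-1\}$, or*

*(ii) $\dim Z_0=\nu$ with $1\le\nu\le k$, and $\beta=(k+\nu-1)/2$.*

*Then there is a family of at most $C\varepsilon^{-\beta}\log^{d+1}(1/\varepsilon)$ affine maps $\varphi:B\to\mathbb R^k_+$ such that, for every triple, some member satisfies*

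$$\langle\varphi(z)-y,A\zeta\rangle+\lambda\|\zeta_1\|^2\ge-C\varepsilon\qquad\forall z\in B,\ \zeta=z-z^*.\tag{3.1}$$

*The constants depend only on $k,d,\lambda$.*

*Proof.* We draw $\varphi(z)=g+Mz$ at random. The vector $g$ is uniform in $[1/4,3]^k$. The matrix $M$ is independent of $g$ and satisfies $\|M\|\le1/4$, so that $\varphi\ge0$ on $B$. With probability $1/2$ we take $M=0$. Its distribution otherwise is specified below. For a given triple,

$$\varphi(z)-y=\eta+M\zeta,\qquad\eta=g+Mz^*-y.$$

Conditionally on $M$, the vector $\eta$ is uniform in a cube of side $11/4$ that contains the ball of radius $1/2$ about the origin.

It suffices to show that, for each triple, (3.1) holds with probability at least $\pi:=c\varepsilon^\beta\log^{-d}(1/\varepsilon)$. Indeed, the triples have an $\varepsilon$-net with at most $\varepsilon^{-C}$ elements. By the union bound, $C\pi^{-1}\log(1/\varepsilon)$ independent draws serve the whole net with positive probability. The left side of (3.1) is uniformly Lipschitz in the triple, so these draws serve all triples after an increase of $C$.

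We shall use twice that numbers $1\ge\tau_1\ge\dots\ge\tau_l>0$ with product $\Theta$ satisfy

$$\prod_{i<j}\frac{\tau_j}{\tau_i}\ge\prod_{i<j}\tau_i\tau_j=\Theta^{l-1}.\tag{3.2}$$

(i) When $M$ is not set to zero, let it be uniform in the Frobenius ball of radius $1/4$. We discard the term $\lambda\|\zeta_1\|^2$ and use orthonormal bases in which $A$ is diagonal with decreasing nonnegative entries. This does not change the law of $M$. Let $\tau_i$ be the maximum of $\varepsilon$ and the $i$th entry, and let $\Theta=\prod_i\tau_i$. Up to an error $O(\varepsilon)$, we have to bound from below

$$\sum_i\tau_i\eta_i\zeta_i+\sum_{i,j}\tau_iM_{ij}\zeta_i\zeta_j,\qquad\|\zeta\|\le2,\tag{3.3}$$

where the subscripts now denote coordinates. Put $\gamma=1/(8d)$.

Suppose that $\Theta<\varepsilon$, which forces $d\ge2$. On the event $M=0$, $|\eta_i|\le\gamma\varepsilon/\tau_i$ for all $i$, the expression (3.3) is $O(\varepsilon)$. This event has probability $c\varepsilon^d/\Theta\ge c\varepsilon^{d-1}$.

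Suppose that $\Theta\ge\varepsilon$. Consider the event

$$|\eta_i|\le\gamma\sqrt{\varepsilon/\tau_i},\qquad\gamma\le M_{ii}\le2\gamma,\qquad|M_{ij}|\le\frac\gamma d\min\Bigl\{1,\sqrt{\tau_j/\tau_i}\Bigr\}\quad(i\ne j).$$

With $w_i=\sqrt{\tau_i}\,\zeta_i$, the expression (3.3) is then at least

$$-\gamma\sqrt{d\varepsilon}\,\|w\|+\gamma\|w\|^2-\frac\gamma d\sum_{i\ne j}|w_iw_j|\ge-\gamma\sqrt{d\varepsilon}\,\|w\|+\frac\gamma d\|w\|^2\ge-C\varepsilon.$$

By (3.2), the probability of the event is at least

$$c\,\varepsilon^{d/2}\Theta^{-1/2}\prod_{i<j}\sqrt{\tau_j/\tau_i}\ge c\,\varepsilon^{d/2}\Theta^{(d-2)/2}.$$

This is at least $c\varepsilon^{d-1}$ for $d\ge2$, and at least $c\varepsilon^{1/2}$ for $d=1$.

(ii) Identify $Z_0$ with $\mathbb R^\nu$. When $M$ is not set to zero, let $M\zeta=M'DM''\zeta_0$ with independent factors. Here $M'$ and $M''$ are uniform in the Frobenius balls of radius $1/2$ in $\mathbb R^{k\times\nu}$ and $\mathbb R^{\nu\times\nu}$. The matrix $D$ is uniform among the diagonal matrices whose diagonal entries are powers of two in $[\sqrt\varepsilon/2,1]$.

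Let $U\Sigma V^T$ be a singular value decomposition of $A|_{Z_0}$, with $U$ of size $k\times\nu$ and decreasing singular values. Put

$$\tau_i=\max\{\Sigma_{ii},\sqrt\varepsilon\},\qquad\Theta=\prod_i\tau_i,\qquad A'=U\operatorname{diag}(\tau_i)V^T,\qquad e=\eta+M\zeta.$$

We have $\langle e,A\zeta_1\rangle+\lambda\|\zeta_1\|^2\ge-\|e\|^2/(4\lambda)$ and $|\langle e,(A-A')\zeta_0\rangle|\le2\sqrt\varepsilon\|e\|\le\varepsilon+\|e\|^2$. With $K=1+1/(4\lambda)$, it is therefore enough to obtain

$$\langle e,A'\zeta_0\rangle-K\|e\|^2\ge-C\varepsilon.\tag{3.4}$$

Suppose that $\Theta<\sqrt\varepsilon$. Complete the columns of $U$ to an orthonormal basis of $\mathbb R^k$. Require $M=0$ and, in this basis, $|\eta_i|\le\varepsilon/\tau_i$ for $i\le\nu$ and $|\eta_i|\le\sqrt\varepsilon$ for $i>\nu$. Then (3.4) holds. The probability is $c\varepsilon^{(k+\nu)/2}/\Theta\ge c\varepsilon^\beta$.

Suppose that $\Theta\ge\sqrt\varepsilon$. For small constants $\gamma,\omega>0$, require

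$$\|\eta\|\le\sqrt\varepsilon,\qquad\tau_i/2<D_{ii}\le\tau_i,\qquad M'=\omega(U+E'),\qquad M''V=\omega(\mathrm{Id}+E),$$

where $\|E'\|\le\gamma$ and $|E_{ij}|\le\gamma\min\{1,D_{jj}/D_{ii}\}$. By (3.2), this has probability at least $c\varepsilon^{k/2}\Theta^{\nu-1}\log^{-\nu}(1/\varepsilon)\ge\pi$.

Put $w=DV^T\zeta_0$. Then

$$M\zeta=\omega^2(U+E')(\mathrm{Id}+DED^{-1})w,\qquad A'\zeta_0=U\operatorname{diag}(\tau_i/D_{ii})w.$$

All entries of $DED^{-1}$ are at most $\gamma$ in modulus, and $1\le\tau_i/D_{ii}<2$. For small $\gamma$ it follows that $\langle M\zeta,A'\zeta_0\rangle\ge\frac12\omega^2\|w\|^2$ and $\|M\zeta\|\le2\omega^2\|w\|$. Hence the left side of (3.4) is at least

$$\bigl(\tfrac12\omega^2-8K\omega^4\bigr)\|w\|^2-2\sqrt\varepsilon\,\|w\|-2K\varepsilon.$$

For a fixed $\omega$ with $\omega^2\le1/(32K)$, this is at least $-C\varepsilon$. □

**THEOREM 3.1.** *Under Assumptions A and B,*

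$$N(\varepsilon)\le C\varepsilon^{-\alpha}\log^{2d+1}(1/\varepsilon)$$

*holds both for $\alpha=\max\{1/2,d-1\}$ and for $\alpha=\bigl(n+\min\{r,(\nu-1)_+\}\bigr)/2$. Moreover, $N(\varepsilon)\le C\varepsilon^{-(n+r)/2}$, and $N(\varepsilon)\le C\varepsilon^{-d/2}$ if $r=0$.*

*Proof.* Every rule gives a convex majorant of $m$, and the number of possible sets $\sigma$ does not depend on $\varepsilon$. For each $\sigma$ it is therefore enough to list rules so that, at every $x$ with this $\sigma$, one of them makes the right side of (2.2) at most $C\varepsilon$. Afterwards we rescale $\varepsilon$. We use three devices.

(a) For a shifted constraint take $y_s(z)=(w+\langle p_s,z\rangle)_+$, as in the method of multipliers. Let $w$ run through a grid of mesh $\sqrt\varepsilon$ in a sufficiently large bounded interval. For one grid point the number $e=w+\langle p_s,z^*\rangle-y_s^*$ satisfies $|e|\le\sqrt\varepsilon$. With $t=\langle p_s,\zeta\rangle$ we have $y_s(z)-y_s^*=\vartheta(e+t)$ for some $\vartheta\in[0,1]$. Hence $(y_s(z)-y_s^*)t\ge-\varepsilon/4$. There are $O(\varepsilon^{-1/2})$ choices.

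(b) For any constraint, let $y_s(\cdot)$ be a constant integer multiple of $\varepsilon$ in $[0,R]$. One of these $O(\varepsilon^{-1})$ choices contributes $O(\varepsilon)$ to (2.2).

(c) A group of at most $k$ constraints can be treated jointly. Choose $Z_0\supset\ker G$ of dimension $\max\{\nu,1\}$, and $\lambda_0>0$ with $-\frac12\langle G\zeta,\zeta\rangle\ge\lambda_0\|\zeta_1\|^2$. For the members with $y_s^*<\varepsilon$ put $y_s(\cdot)=0$, at a cost $O(\varepsilon)$. For the others let $Y_s$ be the power of two with $y_s^*/Y_s\in[1,2)$. There are $O(\log^d(1/\varepsilon))$ possibilities for these data, and we list them all.

Let $A$ have the rows $Y_sp_s(x)/K$, where the constant $K$ ensures $\|A\|\le1$ on $\mathcal X$. Let $y$ have the entries $y_s^*/Y_s$. Pad $A$ with zero rows and $y$ with ones to obtain $k$ rows. Apply Proposition 3.1 with $\lambda=\lambda_0R/K$ to $(A,y,z^*/R)$, and put $y_s(z)=Y_s\varphi_s(z/R)$. Multiplying (3.1) by $KR$ shows that the group and the term $\frac12\langle G\zeta,\zeta\rangle$ together contribute at most $C\varepsilon$ to (2.2).

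The first exponent follows by applying (c) to all of $\sigma$, using case (i). Applying (a) to the shifted and (b) to the tilted constraints gives the two bounds without logarithms. It also gives the second exponent when $r\le(\nu-1)_+$. Otherwise $\nu':=\max\{\nu,1\}\le r$. We then apply (a) to the shifted constraints and (c) to the tilted ones, using case (ii) with $k=r$. The exponent is $(n-r)/2+(r+\nu'-1)/2=(n+\nu'-1)/2$. □

For the first exponent one may also take $Z$ to be the whole ball and include the fixed constraints in the group (c). Each function of the list is then the maximum of a quadratic over a ball, so it is evaluated by solving a trust region problem.

## 4. Sharpness of the exponents

Let $0\le a\le n$. The decision $x=(u,\theta,h,v)$ ranges over

$$\mathcal X=[0,1]^a\times[0,1]^a\times[0,a]\times[0,1]^{n-a}.$$

The lower level has the variables $(\xi,\xi',w)\in\mathbb R^a\times\mathbb R^{n-a}\times\mathbb R$ and reads

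$$\langle u,\xi\rangle-hw-\|\xi'\|^2\to\max,\qquad\xi\le w\theta,\quad\xi'\le-v,\quad-1\le w\le1.\tag{4.1}$$

For $a=0$ we omit $w$ and $h$. Assumptions A and B hold, exactly $a$ constraints are tilted, and

$$m(x)=|\langle u,\theta\rangle-h|-\|v\|^2.$$

For $a\ge1$ we have $d=n+1$ and $\nu=a+1$. For $a=0$ we have $d=n$ and $\nu=0$.

The next proof combines a midpoint argument (cf. Lubin et al., 2022) with a volume estimate.

**THEOREM 4.1.** *For Problem (4.1), $N(\varepsilon)\ge c\varepsilon^{-(n+a)/2}$. Consequently every exponent in the table of Section 1 is best possible.*

*Proof.* Let $\{f_j\}$ be an $\varepsilon$-list. Let $E_j$ consist of those $(u,\theta,v)\in[0,1]^{n+a}$ for which $f_j\le m+\varepsilon$ at the point $(u,\theta,\langle u,\theta\rangle,v)$. These sets cover the cube.

Take two elements of $E_j$ with difference $(\Delta u,\Delta\theta,\Delta v)$, and let $x,x'$ be the corresponding decisions. Since $f_j$ is a convex majorant of $m$,

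$$\tfrac14|\langle\Delta u,\Delta\theta\rangle|+\tfrac14\|\Delta v\|^2=m\Bigl(\frac{x+x'}2\Bigr)-\frac{m(x)+m(x')}2\le\varepsilon.\tag{4.2}$$

Thus the projection of $E_j$ onto the $v$-space has diameter at most $2\sqrt\varepsilon$.

For $a\ge1$, let $E\subset\mathbb R^{2a}$ be the closure of the projection of a nonempty $E_j$ onto the $(u,\theta)$-space. Fix $e_0\in E$. Let $b$ be the symmetric bilinear form of the nondegenerate quadratic form $\langle u,\theta\rangle$. By (4.2) and polarization, $|b(e-e_0,e'-e_0)|\le6\varepsilon$ for all $e,e'\in E$. Taking Gram determinants with respect to $b$ gives

$$|\det(e_1-e_0,\dots,e_{2a}-e_0)|\le C\varepsilon^a\qquad\forall e_1,\dots,e_{2a}\in E.$$

Choose the points that maximize the left side. If the maximum is zero, $E$ lies in a hyperplane. Otherwise Cramer's rule puts $E$ inside $\{e_0+\sum_it_i(e_i-e_0):|t_i|\le1\}$. In both cases $\operatorname{vol}E\le C\varepsilon^a$.

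Hence $E_j$ has outer measure at most $C\varepsilon^{a+(n-a)/2}$, which proves the estimate. The choices $a=n=d-1$, $a=\min\{r,(\nu-1)_+\}$ and $a=0$ give the entries of the table, including the case $d=1$. □

**REMARK 4.1.** Take $n=a=1$ and delete the bounds on $w$. The only normal is $(1,-\theta)$, and its product with $\tilde z=(-1,0)$ is $-1$. So the regularity condition of Levitin and Tichatschke (1998, Assumption B) holds uniformly in $x$. Now $m=0$ on the surface $h=u\theta$ and $m=+\infty$ elsewhere. The midpoint argument gives $\Delta u\,\Delta\theta=0$, so every $E_j$ is a null set. Thus no finite $\varepsilon$-list exists.

## 5. Lower bounds for adaptive methods

A branch-and-bound method need not approximate $m$ everywhere, so Theorem 4.1 does not apply to it. We now take $I=\emptyset$. A method knows $\mathcal X$, the lower level and a Lipschitz constant of the convex function $c_0$.

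In one *step* the method chooses any proper lower semicontinuous convex function $f:\mathcal X\to\mathbb R\cup\{+\infty\}$. It receives the least-norm minimizer of $c_0+f$, together with the germ of $c_0$ at that point. In particular it learns the value and all subgradients there. The choices may be adaptive and random, and all other computation is free. After elimination of auxiliary variables, the estimating problems (4.9) of Levitin and Tichatschke (1998) are steps of this kind.

The method is *$\varepsilon$-correct* if, for every admissible $c_0$, it returns with probability at least $1/2$ a point where $c_0+m$ is within $\varepsilon$ of its minimum. By Theorem 3.1, $O(\varepsilon^{-(n+r)/2})$ steps suffice.

The following proposition adapts the classical device of hiding a minimum in one of many places (Nemirovsky and Yudin, 1983).

**PROPOSITION 5.1.** *Let $g_1,\dots,g_J$, $J\ge2$, be convex functions with the prescribed Lipschitz constant. Let $x_1,\dots,x_J\in\mathcal X$ and $\gamma>4\varepsilon$ satisfy*

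$$m+\max_jg_j\ge0\ \text{ on }\mathcal X,\qquad(m+g_j)(x_j)\le0,\qquad(m+g_l)(x_j)\le-\gamma\quad(l\ne j).\tag{5.1}$$

*Then every $\varepsilon$-correct method needs at least $J/2-1$ steps in the worst case.*

*Proof.* Put

$$g=\max_{j\ne l}\frac{g_j+g_l}2+\frac\gamma4,\qquad c^0=\max\{g,g_1,\dots,g_J\},$$

and define $c^j$ like $c^0$, with $g_j$ omitted from the last maximum. All these functions are admissible. The closed sets $V_j=\{g_j\ge g\}$ are pairwise disjoint, by the definition of $g$. Outside $V_j$ we have $c^j=c^0$ and hence $c^j+m\ge0$. On the other hand, $(c^j+m)(x_j)\le-\gamma/4$. So a correct output for $c^j$ must lie in $V_j$.

Suppose that a step for $c^0$ returns $\hat x\notin V_j$. The functions $c^0+f$ and $c^j+f$ agree near $\hat x$. Thus $\hat x$ is a local minimizer of $c^j+f$, and it has least norm among the nearby minimizers. By convexity both properties are global. The step therefore returns the same answer for $c^j$.

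Fix the random choices of a method with at most $Q$ steps, and run it on $c^0$. Its answers and its output meet at most $Q+1$ of the sets $V_j$. For every other $j$, the run on $c^j$ is identical and fails. Averaging over $j$ and over the random choices gives $1/2\le(Q+1)/J$. □

The functions $g_j$ will come from rough curves. A *$\kappa$-curve of dimension $D$* is a triple of bounded maps $P:[0,1]\to\mathbb R$ and $T,W:[0,1]\to\mathbb R^D$, not necessarily continuous, such that

$$F(s,t):=P(t)-P(s)+\langle W(s),T(t)-T(s)\rangle$$

satisfies

$$(t-s)F(s,t)\ge c|t-s|^{1+\kappa}\qquad\forall s,t\in[0,1].\tag{5.2}$$

Geometrically, a hyperplane through each point of the curve $(P,T)$ separates its past from its future. The choice $P(t)=t$, $T=W=0$ gives $\kappa=1$ in every dimension, including $D=0$. We need $\kappa<1$.

Logunov and Zakharov (2025) built self-affine planar configurations on which $|F|$ is unexpectedly large, with no condition on its sign. We use the same parabolic rescaling. Sign conditions of this type also occur for the fractal vertical curves in the Heisenberg group studied by Antonelli and Young (2024). The lacunary series below goes back to Young (1936), and the correction $P_0$ is a paraproduct (cf. Gubinelli et al., 2016). Reducing the rank of a sign matrix by random projection is standard (cf. Alon et al., 2013).

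**PROPOSITION 5.2.** *(i) There is a $\kappa$-curve of dimension $1$ with $\kappa=\log100/\log125$.*

*(ii) For every $D\ge2$ there is a $\kappa$-curve of dimension $D$ with $0<\kappa\le C_0D^{-1/3}\log D$, where $C_0$ is an absolute constant.*

*Proof.* Let $T=\sum_kT_k$ and $W=\sum_kW_k$, where $\|T_k\|,\|W_k\|\le\rho^k$ pointwise and $0<\rho<1$. Put $P_0=-\sum_{k<l}\langle W_k,T_l\rangle$. Writing $\Delta$ for the increment from $s$ to $t$, we obtain by expansion

$$\Delta P_0+\langle W(s),\Delta T\rangle=\sum_k\langle W_k(s),\Delta T_k\rangle+\mathcal R,\tag{5.3}$$

where $\mathcal R=\sum_{k<l}\bigl(\langle W_l(s),\Delta T_k\rangle-\langle\Delta W_k,T_l(t)\rangle\bigr)$. Hence

$$|\mathcal R|\le\frac\rho{1-\rho}\sum_k\rho^k\bigl(\|\Delta T_k\|+\|\Delta W_k\|\bigr).\tag{5.4}$$

(i) Take $\rho=1/10$ and, for $k\ge1$,

$$T_k(t)=\rho^k\sin(125^kt),\qquad W_k(t)=\rho^k\cos(125^kt).$$

Put $P(t)=2t+P_0(t)-\frac12\sum_kW_k(t)T_k(t)$. Let $h=|t-s|>0$ and $\delta_k=125^kh$. We have

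$$W_k(s)\Delta T_k-\tfrac12\Delta(W_kT_k)=\tfrac12\rho^{2k}\sin\bigl(125^k(t-s)\bigr)-\tfrac12\Delta W_k\,\Delta T_k$$

and $(\Delta W_k)^2+(\Delta T_k)^2=2\rho^{2k}(1-\cos\delta_k)$. Since $\sqrt2/9<0.16$, relations (5.3) and (5.4) yield

$$\operatorname{sign}(t-s)F(s,t)\ge2h+\sum_{k\ge1}100^{-k}\chi(\delta_k),$$

where

$$\chi(\delta)=\tfrac12(\sin\delta+\cos\delta-1)-0.16\min\{\delta,2\}.$$

For $0\le\delta\le1/5$, Taylor's formula gives $\chi(\delta)\ge(0.34-\delta/4-\delta^2/12)\delta\ge0.28\,\delta$. The function $\sin+\cos$ and its derivative are bounded by $\sqrt2$ in modulus. Hence $\chi(\delta)\ge-0.87\,\delta$ and $\chi(\delta)\ge-1.53$ for all $\delta\ge0$.

Let $j\ge1$ be the first index with $\delta_j>1/5$, and put $\Gamma=100^{-j}\delta_j=(5/4)^jh$. The term $2h$ and the terms with $k<j$ sum to at least

$$2h+0.28\cdot4\bigl((5/4)^j-5/4\bigr)h\ge1.12\,\Gamma.$$

The term $k=j$ is at least $-0.87\,\Gamma$. The remaining terms sum to at least $-1.53\cdot100^{-j}/99\ge-0.08\,\Gamma$. The total is thus at least $0.17\,\Gamma$. Finally, $125^\kappa=100$ gives $\Gamma=h^\kappa\delta_j^{1-\kappa}\ge h^\kappa/5$. This proves (5.2).

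(ii) Fix an integer $K\ge1$, and write $i\in\{0,\dots,2^K-1\}$ in binary as $i_1\dots i_K$. Using orthonormal vectors $e(\cdot)$ indexed by binary words, define the unit vectors

$$a_i=K^{-1/2}\sum_{l=1}^Ke(i_1\dots i_l),\qquad b_i=K^{-1/2}\sum_{l=1}^K(1-2i_l)\,e(i_1\dots i_{l-1},1-i_l).$$

Only the first differing bit contributes to $\langle b_i,a_j\rangle$, so this product equals $\operatorname{sign}(j-i)/K$.

We use the lemma of Johnson and Lindenstrauss (1984) in its inner product form. For $M\ge2$ unit vectors and $0<\delta<1$, some linear map into a space of dimension at most $C\delta^{-2}\log M$ changes all their inner products and squared norms by at most $\delta$. Apply it with $\delta=1/(4K)$ and divide the images by $\sqrt2$. We obtain vectors of norm at most one in dimension at most $CK^3$, again called $a_i,b_i$, with

$$\operatorname{sign}(j-i)\,\langle b_i,a_j-a_i\rangle\ge\frac1{4K}\qquad(i\ne j).$$

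For each $t\in[0,1]$ fix an expansion $t=\sum_{k\ge0}t_k2^{-K(k+1)}$ in base $2^K$. Put

$$\rho=\frac1{40K},\qquad T_k(t)=\rho^ka_{t_k},\qquad W_k(t)=\rho^kb_{t_k},\qquad P=P_0.$$

Let $s\ne t$, and let $j$ be the first index with $s_j\ne t_j$. Then $t_j-s_j$ has the sign of $t-s$, and $|t-s|\le2^{-Kj}$. The increments with $k<j$ vanish, so (5.3) and (5.4) give

$$\operatorname{sign}(t-s)F(s,t)\ge\rho^{2j}\Bigl(\frac1{4K}-\frac{2\rho^2}{1-\rho^2}-\frac{4\rho}{(1-\rho)(1-\rho^2)}\Bigr)\ge\frac{\rho^{2j}}{8K}.$$

Thus (5.2) holds with $\kappa=2\log_2(40K)/K$. For large $D$, take $K=\lfloor(D/C)^{1/3}\rfloor$ and pad with zero coordinates. The finitely many remaining $D$ are covered by $\kappa=1$. □

**THEOREM 5.1.** *In each of the following cases there are a box $\mathcal X$, a linear lower level satisfying Assumptions A and B, and a Lipschitz constant, all independent of $\varepsilon$, for which every $\varepsilon$-correct method needs at least $c\varepsilon^{-\alpha}$ steps in the worst case.*

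*(i) $n=r=1$, $d=2$, only one coefficient of the normal depends on $x$, and*

$$\alpha=\frac{\log125}{\log12500}>0.51.$$

*(ii) $n\ge r\ge1$ and $D\ge2$ are arbitrary, $d=n+rD$, and*

$$\alpha=\frac{n+r}2-C_0\,r\,D^{-1/3}\log D.$$

*Hence $(n+r)/2$ is the smallest exponent that adaptive methods can guarantee in all dimensions $d$.*

*Proof.* Take a $\kappa$-curve of dimension $D\ge0$. For $x=(u,v,\theta,h)\in[0,1]\times[-1,1]^{1+2D}$ consider the block

$$\max\bigl\{u\xi-\langle h,w\rangle:\ \xi\le v+\langle\theta,w\rangle,\ w\in[-1,1]^D\bigr\}=uv+\|u\theta-h\|_1=:\tilde m(x).$$

It satisfies Assumptions A and B. It has one non-fixed constraint, which is shifted if $D=0$ and tilted otherwise. For $t\in[0,1]$ define the affine function

$$\Lambda_t(x)=tv+\langle t\theta-h,T(t)\rangle+(t-u)P(t),$$

and for $s\in[0,1]$ define the point

$$x(s)=\bigl(s,\ -P(s)-\langle W(s),T(s)\rangle,\ W(s),\ sW(s)\bigr).$$

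Replacing $(P,T,W)$ by $(\delta^2P,\delta T,\delta W)$ changes only the constant in (5.2). With $\delta>0$ small we may therefore assume that $T(t)\in[-1,1]^D$ and that $x(s)$ lies in the box. Direct substitution gives

$$\Lambda_u(x)\le\tilde m(x),\qquad\Lambda_t(x(s))-\tilde m(x(s))=(t-s)F(s,t),\tag{5.5}$$

where $u$ is the first coordinate of $x$.

Now take $n$ blocks in separate variables $x^i$, with curves of exponents $\kappa_1,\dots,\kappa_n$. Their sum is a max-function $m$ of the form (1.2). Divide the $i$th edge of $[0,1]^n$ into

$$J_i=\bigl\lfloor c'\varepsilon^{-1/(1+\kappa_i)}\bigr\rfloor$$

equal intervals. This gives $J=\prod_iJ_i$ closed cells $\mathcal C_j$. If $\mathcal C_j$ has centre $(s_1,\dots,s_n)$, put

$$g_j(x)=\sup_{t\in\mathcal C_j}\Bigl(-\sum_i\Lambda^i_{t_i}(x^i)\Bigr),\qquad x_j=\bigl(x^1(s_1),\dots,x^n(s_n)\bigr).$$

The $g_j$ are convex, with a Lipschitz constant independent of $\varepsilon$.

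The first relation in (5.5) gives the first condition in (5.1). The second relation and (5.2) give the second condition. If $t\in\mathcal C_l$ with $l\ne j$, then $|t_i-s_i|\ge1/(2J_i)$ for some $i$. For small $c'$, the third condition therefore holds with $\gamma=5\varepsilon$. By Proposition 5.1, at least

$$c\,\varepsilon^{-\sum_i1/(1+\kappa_i)}$$

steps are needed.

For (i), use one block with the curve of Proposition 5.2(i). For (ii), use $n-r$ blocks with $D=0$, $\kappa=1$, and $r$ blocks with the curve of Proposition 5.2(ii). The exponent is then $(n-r)/2+r/(1+\kappa)\ge(n+r)/2-r\kappa$. The last assertion follows by letting $D\to\infty$ and comparing with Theorem 3.1. □

Three questions remain open here. We have not determined which logarithmic factors in Theorem 3.1 are necessary. We have not found the exponent of $N(\varepsilon)$ when $d$, $n$, $r$ and $\nu$ are all prescribed and $n\ge d$. Finally, the exact exponent of adaptive methods is not determined even for $n=r=1$ and $d=2$.
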